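# A Short Proof that Probabilistic Deterministic Finite State Automata are PAC-learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Thollard proved that Probabilistic Deterministic Finite State Automata are PAC-learnable in Kullback-Leibler divergence, given bounds on the number of states, their distinguishability, and the expected length of the string generated from each state. We give a short, self-contained proof. The learner is shown to simulate a process that fills one bucket per transition of the target. Counting the places in the buckets shows that few strings leave the learned part of the automaton, and one inequality for individual strings then bounds the divergence. The hypothesis respects the given bound on the number of states, and the sample size is nearly linear in that bound. The same lemmas prove the theorem for the original algorithm with its original constants.

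**Keywords:** Grammatical inference, PAC learning, probabilistic automata, state merging, relative entropy.

## 1. Introduction

A Probabilistic Deterministic Finite State Automaton (PDFA) generates a random string in such a way that each prefix determines the current state. A learner can therefore try to recognise a state by the distribution of the suffixes that follow it. This is the principle of state merging (Carrasco and Oncina, 1994; Ron et al., 1998). Clark and Thollard (2004, Theorem 5) showed that it learns all PDFAs, including those with cycles, with polynomial resources in suitable parameters.

Our purpose is to prove their theorem more simply. The only results we use without proof are the inequalities of Markov and Hoeffding.

### 1.1 Learning Paradigm

The learner receives independent strings generated by a target PDFA $A$ over an alphabet $\Sigma$. It is told an upper bound $n$ on the number of states, a lower bound $\mu$ on their distinguishability (Definition 3), and an upper bound $L$ on the expected length of the string generated from any state. Error is measured by the Kullback-Leibler Divergence (KLD).

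**Definition 1 (KL-PAC)** *An algorithm KL-PAC-learns PDFAs if, for every such target and all $\varepsilon,\delta>0$, it returns a PDFA $\hat A$ that satisfies $D_{KL}(A\|\hat A)<\varepsilon$ with probability greater than $1-\delta$. Its sample size must be polynomial in $n,|\Sigma|,L,1/\mu,1/\varepsilon$ and $\log(1/\delta)$. Its running time must be polynomial in the size and total length of the sample.*

### 1.2 Negative Results

There are good reasons for the presence of $\mu$ and $L$. Kearns et al. (1994) encoded noisy parity functions in PDFAs, so an efficient learner with no dependence on $\mu$ would solve a problem believed to be hard. Balle et al. (2013) proved a lower bound in terms of $\mu$ in a query model that captures the usual state-merging algorithms. As for $L$, a state that is seldom entered may generate very long strings and so contribute heavily to the KLD. Clark and Thollard (2004, Appendix A) use this to argue that a length bound from the initial state alone is insufficient.

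### 1.3 Positive Results

Ron et al. (1998) learned distinguishable acyclic automata. To allow cycles, Clark and Thollard (2004) grow a graph in rounds, with a fresh sample in each. They then apply a decomposition of the KLD over pairs of states (Carrasco, 1997). This requires thresholds for frequent states and frequent transitions, and an induction on string length to control the joint expected visit counts of target and hypothesis.

The closest earlier simplification is that of Palmer and Goldberg (2007), who change the error measure to variation distance and thereby dispense with $L$. They keep the rounds and estimate the probabilities in a separate stage. Variation distance does not bound the KLD, so reaching the present theorem by their route takes a further smoothing argument. Other work treats different norms for distinguishability (Guttman et al., 2005), more economical use of the sample (Castro and Gavaldà, 2008), and statistical queries (Balle et al., 2013). Learners that process strings as they arrive are given by Gavaldà et al. (2006), Balle et al. (2014), and Baumgartner and Verwer (2026).

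Our algorithm is a bare version of these incremental learners. Its merging test, smoothing rule and triangle-inequality argument (Lemma 10) are those of Ron et al. and of Clark and Thollard, and we adapt the latter's notions of goodness and exit probability. Counting visits to transitions that are not yet known, and comparing two models up to the first such visit, are ideas from reinforcement learning (Kearns and Singh, 2002; Brafman and Tennenholtz, 2002). Turning such a count into a PAC bound is in the spirit of Littlestone (1989).

Our contribution is the proof obtained by combining these ideas. All the probability estimates concern one process on the target, which involves no tests and no hypothesis. The KLD is bounded directly from its definition. The proof has no rounds, no stopping test, no visit counts, no division of states or transitions into frequent and rare, and no second sampling stage.

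Section 2 fixes notation and Section 3 gives the algorithm. Sections 4 to 6 contain the proof. Appendix A, which the main proof does not need, applies the same lemmas to Clark and Thollard's own algorithm.

## 2. Preliminaries

Logarithms are natural. We take $\varepsilon,\delta,\mu\le1$ throughout, replacing any larger value by 1.

### 2.1 Languages

Let $\zeta\notin\Sigma$ be an end symbol and put $k=|\Sigma|+1$. For distributions $D_1,D_2$ on $\Sigma^*$,

$$D_{KL}(D_1\|D_2)=\sum_s D_1(s)\log\frac{D_1(s)}{D_2(s)},\qquad L_\infty(D_1,D_2)=\max_s|D_1(s)-D_2(s)|.$$

For a non-empty finite multiset $S$ of strings, $\hat S(s)$ is the fraction of its members equal to $s$. For $\sigma\in\Sigma\cup\{\zeta\}$, $f_S(\sigma)$ is the fraction of its members $t$ such that $t\zeta$ begins with $\sigma$.

### 2.2 PDFA

**Definition 2 (PDFA)** *A PDFA consists of a finite set of states $Q$, an initial state $q_0$, a transition function $\tau:Q\times\Sigma\to Q$, and a distribution $\gamma(q,\cdot)$ on $\Sigma\cup\{\zeta\}$ for each state $q$. In state $q$ it emits a symbol $\sigma$ drawn from $\gamma(q,\cdot)$. It halts if $\sigma=\zeta$ and otherwise moves to $\tau(q,\sigma)$. It must halt with probability one from every state.*

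Taking $\tau$ to be total loses nothing, since missing transitions can be added with probability zero. Write $\gamma(q,x)$ for the product of the emission probabilities along $x$, starting from $q$. The string generated from $q$ has distribution $P_q(s)=\gamma(q,s\zeta)$, and the automaton defines the distribution $P=P_{q_0}$.

**Definition 3 (Distinguishability)** *A PDFA is $\mu$-distinguishable if $L_\infty(P_q,P_{q'})\ge\mu$ whenever $q\ne q'$.*

An *arc* is a pair $(q,\sigma)\in Q\times\Sigma$, and its *head* is $\tau(q,\sigma)$. We add a *start arc*, which reads no letter and has head $q_0$. The path of every string begins with this arc. The target has at most $n|\Sigma|+1\le nk$ arcs.

**Definition 4 (Exit)** *A string exits a set of arcs $F$ at $a$ if $a$ is the first arc on its path that is not in $F$. The part of the string still unread after that arc is its remainder. We write $P_{exit}(F)$ for the probability that a string drawn from $P$ exits $F$ at some arc.*

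Enlarging $F$ cannot increase $P_{exit}(F)$.

**Lemma 5** *Given that a string drawn from $P$ exits $F$ at an arc $a$ with head $q$, its remainder has distribution $P_q$.*

**Proof** Let $X$ be the set of strings that exit $F$ at $a$ with empty remainder. The strings that exit at $a$ with remainder $t$ are exactly the $xt$ with $x\in X$. Their total probability is $P_q(t)\sum_{x\in X}\gamma(q_0,x)$, which is proportional to $P_q(t)$. ■

## 3. Algorithm

The algorithm uses a smoothing constant $\gamma_{min}$, a tolerated exit probability $\beta$, a bucket capacity $m$ and a total sample size $N$:

$$\gamma_{min}=\frac{\varepsilon}{4k(L+1)},\qquad \beta=\frac{\varepsilon}{2(L+1)\log(1/\gamma_{min})},\tag{1}$$

$$m=\left\lceil\max\left(\frac{8}{\mu^2}\log\frac{64nk}{\delta\mu},\ \frac{1}{2\gamma_{min}^2}\log\frac{4nk^2}{\delta}\right)\right\rceil,\qquad N=\left\lceil\frac{4nkm}{\beta}\right\rceil.\tag{2}$$

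It maintains a graph $G$ in which each node $v$ carries a multiset $S_v$. The graph has a start arc, and an arc $(v,\sigma)$ for every node $v$ and letter $\sigma$. An arc is *open* until it has been given a head, and *closed* afterwards. Every arc is created open, with an empty multiset called its *bucket*. Initially there is only the start arc, and there are no nodes.

To *close an arc with a multiset $S$*, look for a node $v$ with $L_\infty(\hat S,\hat S_v)\le\mu/2$ and make it the head of the arc. If there is no such node, the head is a new node $v$ with $S_v=S$.

The algorithm treats each of the $N$ sample strings in turn as follows.

1. Follow the string through $G$ from the start arc. If it ends without meeting an open arc, discard it.
2. Otherwise deposit its remainder in the bucket of the open arc that it meets.
3. If that bucket now holds $m$ strings, close the arc with it.

**Completing the Graph** The first $m$ strings close the start arc. Its head is the initial state of $\hat A$, whose states are the nodes of $G$. Arcs still open at the end are directed to the initial state.

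**Estimating Probabilities** For each node $v$ and each $\sigma\in\Sigma\cup\{\zeta\}$, put

$$\hat\gamma(v,\sigma)=(1-k\gamma_{min})f_{S_v}(\sigma)+\gamma_{min}.\tag{3}$$

At each node these numbers sum to one and are at least $\gamma_{min}$. In particular $\hat A$ halts with probability one, and so is a PDFA.

## 4. Analysis of the Algorithm

**Theorem 6** *Let $A$ be a $\mu$-distinguishable PDFA with at most $n$ states, in which the string generated from each state has expected length at most $L$. With probability greater than $1-\delta$, the algorithm returns a PDFA $\hat A$ with at most $n$ states such that $D_{KL}(A\|\hat A)<\varepsilon$. It uses $N$ strings, and time polynomial in $N$ and their total length.*

The proof has three steps.

- We define a good sample in terms of the target alone, and show that on such a sample the algorithm builds a part of the target that few strings exit.
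- We show that any such part gives a small KLD (Section 5).
- We show that the sample is good with probability greater than $1-\delta$ (Section 6).

### 4.1 Buckets on the Target

Let $s_1,\dots,s_N$ be the sample. The *bucket process* begins with an empty bucket on every arc of $A$. A bucket is *full* when it holds $m$ strings, and $F_i$ is the set of arcs whose buckets are full after $i$ steps. At step $i$, if $s_i$ exits $F_{i-1}$ at $a$, its remainder is deposited in the bucket of $a$. Full buckets never change, so $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_N$, and there are at most $nkm$ deposits in all.

**Definition 7 (Good multiset)** *A multiset $S$ is good for a state $q$ if $L_\infty(\hat S,P_q)<\mu/4$ and $\gamma(q,\sigma)\le f_S(\sigma)+\gamma_{min}$ for all $\sigma\in\Sigma\cup\{\zeta\}$.*

**Definition 8 (Good sample)** *The sample is good if the bucket of every arc in $F_N$ is good for the head of that arc, and $P_{exit}(F_N)\le\beta$.*

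### 4.2 Correct Structure

**Definition 9 (Good graph)** *A graph $G$ is good if its nodes can be identified with distinct states of $A$ so that each closed arc has the same head in $G$ as in $A$, and each $S_v$ is good for $v$. We then write $P_{exit}(G)$ for the exit probability of its set of closed arcs.*

**Lemma 10** *Let $a$ be an open arc of a good graph, and let $q$ be its head in $A$. Closing $a$ with a multiset $S$ that is good for $q$ leaves the graph good.*

**Proof** By the triangle inequality, every node $v\ne q$ has $L_\infty(\hat S,\hat S_v)>\mu-\mu/4-\mu/4=\mu/2$. If $q$ is already a node, then $L_\infty(\hat S,\hat S_q)<\mu/2$, so $a$ receives the head $q$. Otherwise $a$ receives a new node carrying $S$, and we identify that node with $q$. ■

**Lemma 11** *If the sample is good, the graph $G$ obtained after $N$ strings is good and $P_{exit}(G)\le\beta$.*

**Proof** We show by induction that after $i$ strings the graph is good, its set of closed arcs is $F_i$, and the algorithm has made the same deposits as the bucket process. This is trivial for $i=0$. If it holds for $i-1$, then $s_i$ follows the same path in $G$ as in $A$ until it ends or exits $F_{i-1}$. The algorithm and the process therefore make the same deposit, if any. If this fills a bucket, that bucket is good by Definition 8, and Lemma 10 applies. Taking $i=N$ gives the result. ■

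## 5. Bounding the Divergence

The next lemma allows any completion of the graph, which will be convenient in the appendix.

**Lemma 12** *Let $G$ be a good graph whose start arc is closed, with $P_{exit}(G)\le\beta$. Let $\hat A$ be a PDFA obtained by giving heads to the open arcs, possibly using extra states. Suppose that $\hat\gamma$ is given by Equation 3 on the nodes of $G$ and is at least $\gamma_{min}$ everywhere. Then $D_{KL}(A\|\hat A)<\varepsilon$.*

**Proof** Put $c=-\log(1-k\gamma_{min})$. Since $k\gamma_{min}\le1/4$, we have $0<c<2k\gamma_{min}$. At a node $v$, the goodness of $S_v$ gives

$$\hat\gamma(v,\sigma)\ \ge\ (1-k\gamma_{min})\bigl(f_{S_v}(\sigma)+\gamma_{min}\bigr)\ \ge\ e^{-c}\gamma(v,\sigma).$$

Let $\hat P$ be the distribution of $\hat A$, and let $P(s)>0$. Then $\log(P(s)/\hat P(s))$ is a sum of terms $\log(\gamma/\hat\gamma)$, one for each symbol of $s\zeta$. Until $s$ has crossed an open arc, the two automata emit from the same node, so each term is at most $c$. If $s$ exits with remainder $t$, there are $|t|+1$ later terms, each at most $\log(1/\gamma_{min})$. Hence

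$$\log\frac{P(s)}{\hat P(s)}\ \le\ c\,(|s|+1)+\mathbf 1[s\text{ exits}]\,(|t|+1)\log\frac1{\gamma_{min}}.\tag{4}$$

Now draw $s$ from $P$. The expectation of $|s|$ is at most $L$. By Lemma 5, so is the expectation of $|t|$ given an exit at any particular arc. Therefore

$$D_{KL}(A\|\hat A)\ \le\ c(L+1)+\beta(L+1)\log\frac1{\gamma_{min}}\ <\ \frac\varepsilon2+\frac\varepsilon2.\qquad ■$$

## 6. The Probability of a Bad Sample

We use the following form of the inequality of Hoeffding (1963). If $X$ is binomial with $r$ trials and $u\ge0$, then each of the events $X\ge E[X]+u$ and $X\le E[X]-u$ has probability at most $e^{-2u^2/r}$.

### 6.1 Bad Buckets

Goodness is a condition on infinitely many strings. However, only a probable string can be badly underestimated, and only an observed string can be overestimated. This gives a direct proof of the next lemma. A bound of the same kind also follows from Dvoretzky et al. (1956).

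**Lemma 13** *A multiset $S$ of $r$ independent draws $t_1,\dots,t_r$ from $P_q$ fails to be good for $q$ with probability at most*

$$\frac{16}{\mu}e^{-r\mu^2/8}+k\,e^{-2r\gamma_{min}^2}.\tag{5}$$

**Proof** By Hoeffding's inequality, the second term covers the $k$ conditions on $f_S$. Put $\alpha=\mu/4$ and $h=e^{-2r\alpha^2}$, so that the first term is $4h/\alpha$. We may assume $r\alpha\ge1$, since otherwise this term exceeds 1.

The event $\hat S(s)\le P_q(s)-\alpha$ is possible only if $P_q(s)\ge\alpha$. There are at most $1/\alpha$ such strings, so it occurs for some $s$ with probability at most $h/\alpha$.

Call an index $j$ *high* if $\hat S(t_j)\ge P_q(t_j)+\alpha$. Given $t_j$, this requires the number of its copies among the other $r-1$ draws to exceed its mean by at least $r\alpha-1$. So $j$ is high with probability at most $e^{-2(r\alpha-1)^2/r}\le e^{4\alpha}h\le3h$. If some string has $\hat S(s)\ge P_q(s)+\alpha$, then at least $r\alpha$ indices are high. By Markov's inequality, this has probability at most $3h/\alpha$. ■

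**Lemma 14** *The probability that the bucket of some arc in $F_N$ is not good for its head is at most $\delta/2$.*

**Proof** Fix an arc $a$ with head $q$, and strings $t_1,\dots,t_m$. Let $E_j$ be the event that the sequence of deposits at $a$ begins with $t_1,\dots,t_j$. Conditioning on $s_1,\dots,s_{i-1}$ and applying Lemma 5 to $s_i$ gives

$$\Pr[E_j]=\sum_{i=1}^N\Pr[E_{j-1}\text{ holds and the }j\text{th deposit at }a\text{ occurs at step }i]\;P_q(t_j)\le\Pr[E_{j-1}]\,P_q(t_j).$$

Thus $\Pr[E_m]\le\prod_jP_q(t_j)$. Sum this over all sequences $t_1,\dots,t_m$ that are not good for $q$. The probability that the bucket is full and not good is then at most the bound in Equation 5 with $r=m$. By Equation 2, this is at most $\delta/(2nk)$. There are at most $nk$ arcs. ■

### 6.2 Large Exit Probability

If the exit probability stayed above $\beta$, we would expect more deposits than the buckets can hold.

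**Lemma 15** $\Pr[P_{exit}(F_N)>\beta]<\delta/2$.

**Proof** Let $p_i=P_{exit}(F_i)$, and let $d_i$ be the number of deposits in the first $i$ steps. Put $Z_i=2^{-d_i}\mathbf 1[p_i>\beta]$. Given the earlier strings, step $i$ makes a deposit with probability $p_{i-1}$. Since $p_i\le p_{i-1}$,

$$E[Z_i\mid s_1,\dots,s_{i-1}]\le(1-p_{i-1}/2)\,Z_{i-1}\le e^{-\beta/2}Z_{i-1}.$$

Hence $E[Z_N]\le e^{-\beta N/2}\le e^{-2nkm}$. As $d_N\le nkm$,

$$\Pr[p_N>\beta]\le2^{nkm}E[Z_N]\le(2/e^2)^{nkm}<e^{-m}<\delta/2.\qquad ■$$

By Lemmas 14 and 15, the sample is good with probability greater than $1-\delta$. In that case Lemma 11 gives a good graph, which has at most $n$ nodes, and Lemma 12 gives $D_{KL}(A\|\hat A)<\varepsilon$.

### 6.3 Complexity

On any sample, each string is traced once and at most $N/m$ arcs are closed. There are therefore at most $N/m$ nodes and at most $(N/m)^2$ comparisons. A comparison examines only the $2m$ strings in the two multisets, all of which are suffixes of sample strings. The time is thus polynomial in $N$ and the total length of the sample. This completes the proof of Theorem 6. ■

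For $L\ge1$, and omitting logarithmic factors, Equation 2 gives

$$N=\tilde O\!\left(\frac{n|\Sigma|L}{\varepsilon}\left(\frac1{\mu^2}+\frac{|\Sigma|^2L^2}{\varepsilon^2}\right)\right).$$

The constants of Clark and Thollard give a total sample size of

$$\tilde O\!\left(\frac{n^5|\Sigma|^3L^5}{\varepsilon^2}\left(\frac1{\mu^2}+\frac{|\Sigma|^2L^4}{\varepsilon^4}\right)\right).$$

Both bounds are linear in $\log(1/\delta)$. We do not claim that ours is optimal.

## 7. Conclusion

We have proved that PDFAs are KL-PAC-learnable under exactly the assumptions of Clark and Thollard. Each assumption has one role. The bound $n$ limits the number of buckets, distinguishability lets the learner recognise the head of an arc once its bucket is full, and the bound $L$ controls the expectation of Equation 4. Cycles need no separate treatment, because a string makes at most one deposit and Equation 4 holds however often a state is revisited.

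## Appendix A.

We show here that the same lemmas prove Theorem 5 of Clark and Thollard (2004) for their algorithm LearnPDFA. We keep the convention $\varepsilon,\delta,\mu\le1$ and assume $L\ge1$; their Section 5 assumes $L>1$.

In our terms, LearnPDFA works in rounds. A round empties the buckets of the open arcs and deposits the remainders of $N_0$ fresh strings. It then closes one or more arcs whose buckets hold at least $m_0$ strings. The first round closes the start arc, and the algorithm stops after a round in which no bucket is large enough. The open arcs are then directed to an extra ground state, whose probabilities are at least $\gamma_{min}$. The other probabilities are given by Equation 3, with the same $\gamma_{min}$ as ours. The constants are

$$\delta'=\frac{\delta}{2(n|\Sigma|+2)},\qquad\varepsilon_1=\frac{\varepsilon^2}{16k(L+1)^2},\qquad\varepsilon_3=\frac{\varepsilon}{2(n+1)\log(1/\gamma_{min})},$$

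$$m_0=\max\left(\frac8{\mu^2}\log\frac{96n|\Sigma|}{\delta'\mu},\ \frac1{2\varepsilon_1^2}\log\frac{12n|\Sigma|k}{\delta'}\right),$$

$$N_0=\frac{4n|\Sigma|L^2(L+1)^3}{\varepsilon_3^2}\max\left(2n|\Sigma|m_0,\ 4\log\frac1{\delta'}\right).$$

Only two properties of these constants matter. Since $\varepsilon_1\le\gamma_{min}$, the bound in Equation 5 is at most $\delta'/(4n|\Sigma|)$ for every $r\ge m_0$. Since $\varepsilon_3\le1$ and $1/\beta\le(L+1)/\varepsilon_3$, we have $N_0\ge4n|\Sigma|m_0/\beta$.

Condition on the history before a round that begins with a good graph $G$. Say that the round *fails* if either of the following happens.

- *Some bucket with at least $m_0$ strings is not good for the head of its arc in $A$.* Condition further on whether and where each string exits. By Lemma 5, each bucket then consists of independent draws from the suffix distribution of that head. There are at most $n|\Sigma|$ open arcs, so Lemma 13 bounds the probability by $\delta'/4$.
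- *The algorithm stops although $P_{exit}(G)>\beta$.* Stopping requires the number $d$ of deposits to be at most $n|\Sigma|m_0$. But $E[2^{-d}]\le(1-\beta/2)^{N_0}\le e^{-2n|\Sigma|m_0}$. Markov's inequality bounds the probability by $(2/e^2)^{n|\Sigma|m_0}<\delta'$.

Until a round fails, Lemma 10 keeps the graph good. A good graph has at most $n|\Sigma|+1$ arcs, and every round but the last closes at least one. So within $n|\Sigma|+2$ rounds either a round fails or the algorithm stops, and the probability of a failure is less than $2\delta'(n|\Sigma|+2)=\delta$. If there is no failure, the final graph is good and has exit probability at most $\beta$. Lemma 12 then gives $D_{KL}(A\|\hat A)<\varepsilon$. ■
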